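# Exploration Using Without-Replacement Sampling of Actions Needs Only One Shuffle, but Its Benefit Is Hard to Predict

Claude

*Autonomous unpublished manuscript*

**Abstract:** Balanced wandering explores a Markov decision process by trying the actions of each state in random order, reshuffling after every pass. It can reach a goal either sooner or later on average than sampling actions with replacement. This paper asks what the reshuffling contributes, and whether the better strategy can be identified from the transition probabilities. We prove that shuffling once gives exactly the same distribution of the hitting time, and of the transition counts at every epoch. We then use this identity to show that, for an absolute constant $c>1$, it is NP-hard to tell whether balanced wandering is $c^N$ times faster or $c^N$ times slower on average in a process with $N$ states. This holds even with two actions and deterministic transitions. For deterministic processes the exact comparison is PP-complete. Nevertheless, a recent algorithm for ARRIVAL allows their hitting times to be sampled in polynomial time.

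**Keywords:** count-based exploration; without-replacement sampling; rotor walks; computational complexity; Markov decision processes

## 1. Introduction

Anyone who samples repeatedly without replacement must decide whether to shuffle again after each pass. Sometimes the decision plainly makes no difference. Suppose that several biased coins are tossed in passes until a head appears. A completed pass fails with the same probability in any order, so the chance of surviving $t$ tosses depends only on the order of the unfinished pass. One shuffle is then as good as many. In other settings the decision matters: for stochastic gradient descent, reshuffling and shuffling once have provably different convergence rates [1].

In reinforcement learning, the counterpart of reshuffling is the balanced wandering of Kearns and Singh [2], in which the agent picks one of the actions it has used least often in the current state. Carden and Walker [3] compared this strategy with uniformly random action selection, using the expected time to reach a goal. They proved that balanced wandering is never worse with two states, and can be worse with three or more. Their computations use a Markov chain of exponential size. They asked how larger processes could be investigated, and whether the processes on which balanced wandering is worse can be characterized.

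We begin with a different question: does the reshuffling do anything? One would expect so, since the order at one state determines which other states are visited and when. Yet the conclusion of the coin example holds exactly in every Markov decision process (Theorem 1). This identity leads to answers to both questions of Carden and Walker. Unless P = NP, no efficient test can identify the better strategy, even when it is better by an exponential factor (Theorem 3). For deterministic processes the exact comparison is PP-complete (Theorem 4), while exact simulation takes polynomial time (Theorem 6).

The closest earlier work concerns rotor walks, in which each vertex serves its successors in a fixed cyclic order [4]. Our proof of Theorem 1 uses the stacks of Diaconis and Fulton [5] and a last-exit characterization of visit counts due to Friedrich and Levine [6]; see also Gärtner et al. [7]. Friedrich and Levine simulate reshuffled stacks as a separate model. We are not aware of an earlier statement of the equality in distribution.

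Deciding whether a given rotor walk reaches a given vertex is the ARRIVAL problem [8], for which Fan and Kim [9] recently gave a polynomial-time algorithm. Adding a player makes the problem NP-complete [10]. Webster [11] showed that adding random vertices makes its quantitative version PP-hard. In those models the order at each rotor is part of the input. Here every order is uniformly random, so a reduction must build reliable components without setting any of them. To obtain the gap $c^N$, which is optimal apart from the value of $c$ for a fixed number of actions, it must also tolerate the failure of a constant fraction of its components.

Section 2 fixes notation and states two hypotheses. Section 3 proves the first, and Section 4 refutes the second unless P = NP. Section 5 treats exact computation and simulation, and Section 6 lists remaining questions.

## 2. Preliminaries

Following [3], a Markov Decision Process (MDP) has states $S=\{1,\dots,N\}$ and actions $A=\{1,\dots,M\}$, with $N,M\ge2$. Action $a$ leads from $s$ to $s'$ with probability $\Pr(s,s',a)$. The process starts in state 1, and the goal state $N$ is absorbing. The MDP is *deterministic* if every transition probability is 0 or 1. We compare three strategies.

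- Random Action Selection (RAS): Each action is drawn uniformly and independently.
- Balanced Wandering (BW): Each action is drawn uniformly from those used least often in the current state.
- Shuffling Once (SO): Each state receives an independent uniform permutation of $A$ and cycles through it forever.

Write $\tau_R$ and $\tau_B$ for the hitting times of the goal under RAS and BW. In all computational statements about hitting times, the goal is assumed accessible from every state.

**Definition 1.** *A **shuffling scheme** draws in advance, for each state $s$, a sequence $\sigma_s^1,\sigma_s^2,\dots$ of permutations of $A$. Each permutation is uniformly distributed, and the sequences of different states are independent. The concatenation of the sequence is the **list** of $s$, and the agent uses its $i$th entry on the $i$th visit to $s$.*

The permutations at a single state may be dependent in any way. They are independent under BW and identical under SO. Let $C_t(s,s',a)$ be the number of times, in the first $t$ epochs, that action $a$ led from $s$ to $s'$.

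**Hypothesis 1.** *For every MDP and every $t$, the array $C_t$ has the same distribution under all shuffling schemes.*

**Hypothesis 2.** *Some polynomial-time algorithm decides from the transition probabilities whether $\mathbb E[\tau_B]>\mathbb E[\tau_R]$.*

The value $\mathbb E[\tau_R]$ solves a linear system of size $N-1$, so it can be computed in polynomial time. Recall that a #P function counts the witnesses accepted by a polynomial-time verifier. The class PP consists of the problems that ask whether a #P function exceeds a polynomial-time computable threshold. It contains NP and coNP.

## 3. A Proof of Hypothesis 1

We first need a test for whether a proposed set of visit counts is correct. The following lemma is a single-walker form of Theorem 1 of [6]. Its short proof is included.

**Lemma 1.** *Give each state $s$ a sequence of states $\rho_s(1),\rho_s(2),\dots$, called its cards. Let a walk start at 1 and go to $\rho_s(i)$ on its $i$th departure from $s$. Let $u:S\to\{0,1,\dots\}$ have sum $t$, and let $z\in S$. After $t$ steps the walk is at $z$, having departed $u(s)$ times from each $s$, if and only if both of the following hold.*

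1. *For every $s$,*
$$\mathbf 1\{s=1\}+\#\{(s',i): i\le u(s'),\ \rho_{s'}(i)=s\}=u(s)+\mathbf 1\{s=z\}.\tag{1}$$
2. *In the graph with an edge $s\to\rho_s(u(s))$ for each $s$ with $u(s)>0$, every such $s$ has a path to $z$, possibly of length zero.*

**Proof.** For the true counts, Equation (1) balances arrivals and departures. The last departure from $s\ne z$ leads either to $z$ or to a state whose last departure is later. This gives the second condition.

Conversely, suppose that both conditions hold. Run the walk until it first stands at a state $y$ from which it has already departed $u(y)$ times. Let $u'\le u$ be its departure counts at that moment. Including the start, the walk has arrived at $y$ exactly $u(y)+1$ times. This is at most the left side of (1) for $s=y$, so $y=z$.

Call the $i$th card of $s$ *unused* if $u'(s)<i\le u(s)$. Subtracting (1) for $u'$ from (1) for $u$ shows that exactly $u(s)-u'(s)$ unused cards point to $s$. Let $U=\{s:u'(s)<u(s)\}$. If $s\in U$, then card $u(s)$ of $s$ is unused, so $\rho_s(u(s))\in U$. Since $z\notin U$, the second condition forces $U$ to be empty. □

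**Theorem 1.** *Hypothesis 1 is true. In particular, in every MDP the hitting time of the goal has the same distribution under BW and SO.*

Many passes influence the trajectory. However, checking one proposed value of $C_t$ requires looking at only one pass per state, so the dependence between passes never enters.

**Proof.** For each pair $(s,a)$, draw independent states $\xi_{s,a}(1),\xi_{s,a}(2),\dots$ from $\Pr(s,\cdot,a)$, and let the $h$th use of $a$ in $s$ lead to $\xi_{s,a}(h)$. Condition on all of these draws, which are independent of the lists. The process is then a walk as in Lemma 1: if entry $i$ of the list of $s$ is the $h$th occurrence of $a$, then $\rho_s(i)=\xi_{s,a}(h)$.

For $i\ge1$, let $\Sigma_s(i)$ record the $i$th entry of the list of $s$, together with the number of occurrences of each action among the first $i$ entries. Let $\Sigma_s(0)$ be a constant. A completed pass contains every action once, so $\Sigma_s(i)$ is a fixed function of the single permutation $\sigma_s^{\lceil i/M\rceil}$.

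Fix an array $C$ of non-negative integers with sum $t$, and put $u(s)=\sum_{s',a}C(s,s',a)$. We have $C_t=C$ exactly when

- the two conditions of Lemma 1 hold for $u$ and some $z$, and
- for each $s$, the first $u(s)$ pairs of a card and its action have the counts $C(s,\cdot,\cdot)$.

These requirements involve only the multiset of the first $u(s)$ pairs and the card $\rho_s(u(s))$. Both are determined by $\Sigma_s(u(s))$. Since $u$ is fixed, the variables $\Sigma_s(u(s))$ are independent, with distributions that do not depend on the scheme. Hence neither does the conditional probability of $C_t=C$. Averaging over the draws proves the first claim.

Finally, the goal is reached by epoch $t$ exactly when $C_t$ records a transition into it. □

Thus the empirical model after $t$ epochs, and any policy computed from it, has the same distribution under BW and SO. From now on we calculate with SO. A crude bound will be useful several times.

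**Lemma 2.** *Suppose that a deterministic MDP has $n_0$ non-absorbing states, each with a path to an absorbing state. The time to absorption is at most $2n_0M^{n_0}$ under SO. Its mean is at most $n_0M^{n_0}$ under RAS.*

**Proof.** Under SO, every successor of a state visited infinitely often is also visited infinitely often, so absorption occurs. Let $v(s)$ count the visits to $s$ up to and including that time. If $s'$ is a successor of a non-absorbing state $s$, then $v(s')\ge\lfloor v(s)/M\rfloor$, so $v(s)+1\le M(v(s')+1)$. Absorbing states have $v\le1$. Following a shortest path to one gives $v(s)<2M^{n_0}$.

Under RAS, absorption within $n_0$ epochs has probability at least $M^{-n_0}$ from every state. □

## 4. A Conditional Counter-Proof of Hypothesis 2

The reduction starts from the following established result.

**Theorem 2** (Feige [12], Proposition 2.1.2)**.** *Consider CNF formulas in which every clause has three distinct variables and every variable occurs in five clauses. For some constant $\eta>0$, it is NP-hard to distinguish satisfiable formulas from those in which no assignment satisfies more than a fraction $1-\eta$ of the clauses.*

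Our main complexity result is the following.

**Theorem 3.** *There is an absolute constant $c>1$ such that, for every fixed $M\ge2$, it is NP-hard to distinguish deterministic MDPs with $M$ actions that satisfy*
$$\mathbb E[\tau_B]\ge c^N\,\mathbb E[\tau_R]$$
*from those that satisfy*
$$\mathbb E[\tau_B]\le c^{-N}\,\mathbb E[\tau_R].$$

By Lemma 2, both expectations lie between 1 and $2NM^N$. For fixed $M$, the gap therefore cannot be made superexponential.

The idea is that a long corridor can count. Under RAS, each passage through a corridor is independent of the earlier ones. Under SO, passages advance a register whose initial value is binomial, and hence nearly predictable. We use such corridors to count the clauses satisfied by a random guess, and send the agent into a long delay when the count is high.

**Definition 2.** *A **network** is a deterministic MDP with two absorbing states, the goal and the **alarm**, at least one of which is accessible from every state. Actions $3,\dots,M$ leave the state unchanged. A use of action 1 or 2 is called a **move**. The probabilities of reaching the alarm under BW and RAS are denoted $q_B$ and $q_R$.*

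Under SO, the moves at each state alternate, and the first moves of the states are independent fair choices. By Theorem 1, we may compute $q_B$ in this way. Under RAS, all moves are independent fair choices.

**Definition 3.** *A **counter** with integer target $j\ge2$ and integer scale $k\ge1$ is a path with positions $0,\dots,\ell$, where $\ell=(2j-1)k$. The interior positions are states, at which actions 1 and 2 move one position left and right. The two ends are exits to other parts of the network. The counter is always entered at position $k$.*

**Lemma 3.** *Under RAS, each passage through a counter exits right with probability $1/(2j-1)$. Under SO, the number of right exits in the first $x$ passages is*
$$\left\lfloor\frac{\beta+kx}{\ell}\right\rfloor,\qquad \beta\sim\mathrm{Binomial}(\ell-1,1/2).\tag{2}$$
*If $Y$ is the index of the first passage to exit right under SO, then $Y-j$ is symmetric about zero, and*
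$$\mathbb P(|Y-j|\ge w)\le2\exp\left(-\frac{w^2k}{4j}\right)\qquad\text{for all }w>0.\tag{3}$$

**Proof.** The first statement is the gambler's ruin formula. For (2) we use the known invariant of rotor walks on a path; see [13], Theorem 3. Say that a state points right if its next move is to the right, and let $\beta$ be the initial number of such states. During a passage, the agent's position plus the number of states pointing right is constant. A passage therefore changes that number by $k$ if it exits left, and by $k-\ell$ if it exits right. The number always lies in $\{0,\dots,\ell-1\}$, which proves (2).

Thus $Y=\lceil D/k\rceil$, where $D=\ell-\beta$. Replacing $D$ by $\ell+1-D$ preserves its distribution and replaces $Y$ by $2j-Y$. If $|Y-j|\ge w$, then
$$|D-\mathbb E[D]|\ge(\lceil w\rceil-1/2)k\ge wk/2.$$
Hoeffding's inequality and $\ell-1<2jk$ give (3). □

The next lemma converts alarm probabilities into expected hitting times. Its proof is a calculation, given in Appendix A.

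**Lemma 4.** *Let a network have $n_0$ non-absorbing states, and let $b\ge1$ be an integer. The alarm can be replaced by $d=2(n_0+b+2)$ states to give a deterministic MDP in which the goal is accessible from every state and*
$$0\le\frac{\mathbb E[\tau_R]}{\Lambda}-q_R\le2^{-b},\qquad 0\le\frac{2\,\mathbb E[\tau_B]}{\Lambda}-q_B\le2^{-b},\tag{4}$$
*where $\Lambda=M(2^d-1)$.*

Now let $\varphi$ be a CNF formula with $\theta\ge2$ clauses, each on at most three variables, in which every variable occurs. Write $\#\varphi$ for its number of satisfying assignments. We use the conflict graph of Feige et al. [14]. A vertex is a clause together with an assignment to its variables that satisfies it. Two vertices are adjacent if they disagree on a variable. An independent set contains at most one vertex per clause, and its clauses can be satisfied simultaneously. Independent sets of size $\theta$ correspond bijectively to satisfying assignments.

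Choose $\Delta\ge3$ at least as large as the maximum degree. Add edges with only one endpoint until every vertex has degree $\Delta$. Let $n$ and $m$ be the resulting numbers of vertices and edges, and let $L$ be the power of two with $m\le L<2m$.

**Definition 4.** *The **network of $\varphi$** at scale $k$ has four parts. All of its counters have scale $k$.*

1. *The **timer** is a counter with target $L+1$, whose entrance is the initial state. Its right exit is the goal. Its left exit is the root of the tree.*
2. *The **tree** is a complete binary tree of states with $L$ leaves. The two moves at an internal node lead to its children. Each edge of the conflict graph has its own leaf, whose two moves lead to the counters of its endpoints. Moves for missing endpoints, and both moves at the remaining leaves, lead to the timer.*
3. *Each vertex has a **vertex counter** with target $\Delta$. Its left exit leads to the timer and its right exit to the tally.*
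4. *The **tally** is a counter with target $\theta$. Its left exit leads to the timer, and its right exit is the alarm.*

Fix the permutations of SO. Let $Y_0$, $Y_v$ and $Y_*$ be the variables of Lemma 3 for the timer, the counter of vertex $v$, and the tally. Let $F$ be the number of vertices with $Y_v\ne\Delta$. Call $v$ *selected* if the first move at each of its $\Delta$ leaves leads to its counter, and let $Z$ be the number of selected vertices.

The tree and the vertex counters can be reached only through the root. We may therefore run them in isolation, and define $W(x)$ as the number of arrivals at the tally produced by $x$ entries at the root. The increments of $W$ are 0 or 1. The timer allows $Y_0-1$ entries before sending the agent to the goal, so
$$\text{the alarm is reached}\iff W(Y_0-1)\ge Y_*.\tag{5}$$

**Lemma 5.** *The number $Z$ never exceeds the largest number of simultaneously satisfiable clauses, and $\mathbb P(Z\ge\theta)=\#\varphi\cdot2^{-\Delta\theta}$. Moreover,*
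$$\#\{v\text{ selected}:Y_v\le\Delta\}\le W(L)\le Z+F.\tag{6}$$

**Proof.** The selected vertices form an independent set, which proves the first claim. A given independent set of size $\theta$ is selected with probability $2^{-\Delta\theta}$. These events are disjoint because there is no larger independent set. This proves the second claim.

An alternating node splits an even number of entries equally, so the first $L$ entries reach each leaf exactly once. Each vertex counter is thus entered at most $\Delta$ times, with equality precisely for selected vertices. A selected vertex with $Y_v\le\Delta$ produces a right exit. An unselected vertex with $Y_v=\Delta$ produces none. No vertex counter produces two, by (2) and $\beta+k\Delta<2\ell$. This proves (6). □

**Proof of Theorem 3.** Let $\varphi$ be as in Theorem 2. Each clause shares a variable with at most 12 others, so we may take $\Delta=6+7\cdot12=90$. Then $n=7\theta$, $m\le630\theta$, and $L+1\le1260\theta$. Form the network of $\varphi$ at a constant scale $k$, chosen below.

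Suppose first that $\varphi$ is satisfiable, and fix an independent set $I$ of size $\theta$. By (5) and (6), the alarm is reached if all of $I$ is selected, $Y_v\le\Delta$ for every $v\in I$, $Y_0\ge L+1$, and $Y_*\le\theta$. These events depend on disjoint sets of states. By symmetry, each of the $\theta+2$ counter events has probability at least $1/2$. Hence
$$q_B\ge2^{-90\theta-\theta-2}\ge e^{-64\theta}.\tag{7}$$

Suppose instead that at most $(1-\eta)\theta$ clauses can be satisfied, and put $w=\eta\theta/3$. If $Y_0<L+1+w$, $Y_*>\theta-w$, and $F<w$, then
$$W(Y_0-1)\le W(L)+w\le(1-\eta)\theta+2w=\theta-w<Y_*,$$
so the alarm is not reached. Apply (3) to the timer and the tally. For $F$, use independence and a union bound over sets of $\lceil w\rceil$ vertex counters. Provided $2e^{-k/360}\le1$, this gives
$$q_B\le2\exp\left(-\frac{w^2k}{5040\,\theta}\right)+2\exp\left(-\frac{w^2k}{4\theta}\right)+2^{7\theta}\left(2e^{-k/360}\right)^{w}.$$
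Since $w$ is proportional to $\theta$, we can fix $k$, depending only on $\eta$, so that
$$q_B\le e^{-78\theta}.\tag{8}$$

Now consider RAS, for either kind of formula. Each passage through the timer begins an independent round. A round ends at the goal with probability $1/(2L+1)$. It ends at the alarm with probability
$$\frac{2L}{2L+1}\cdot\frac{n\Delta}{2L}\cdot\frac1{2\Delta-1}\cdot\frac1{2\theta-1}>\frac1{2L+1}.$$
Thus $1/2\le q_R\le1$.

Next we shift the ratio $q_B/q_R$ so that the two cases fall on opposite sides of one. Between the tally and the alarm, insert $600\theta$ counters in series, each with target 2 and scale 1. Their left exits lead onward and their right exits lead to the goal. Each is entered at most once. By Lemma 3, it is passed with probability $3/4$ under SO and $2/3$ under RAS. Let $q_B'$ and $q_R'$ be the new alarm probabilities. Since $e^{70\theta}\le(9/8)^{600\theta}\le e^{71\theta}$, Equations (7) and (8) give, respectively,
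$$\frac{q_B'}{q_R'}\ge e^{6\theta}\qquad\text{and}\qquad\frac{q_B'}{q_R'}\le2e^{-7\theta}\le e^{-6\theta}.\tag{9}$$

Finally, apply Lemma 4 with $b=600\theta$. Since $q_R'\ge\frac12(2/3)^{600\theta}$, we have $2^{-b}\le e^{-6\theta}q_R'$. The ratio $\mathbb E[\tau_B]/\mathbb E[\tau_R]$ is therefore at least $e^{6\theta}/4\ge e^\theta$ in the satisfiable case, and at most $e^{-6\theta}$ in the other.

The construction takes polynomial time. Because $k$ and $\Delta$ are constants, it has $N\le\kappa\theta$ states for an absolute constant $\kappa$. Take $c=e^{1/\kappa}$. □

Equation (9) also covers processes with dead ends. Omit the last step, rename the alarm as the goal, and regard the old goal as a dead end. It is then NP-hard to tell whether BW is $c^N$ times more likely or $c^N$ times less likely than RAS to reach the goal at all.

## 5. Exact Computation and Simulation

For deterministic MDPs, the complexity of the comparison can be identified exactly. The second part of the next theorem shows that exact computation remains hard even when every run is short.

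**Theorem 4.** *Consider deterministic MDPs.*

1. *For every fixed $M\ge2$, deciding whether $\mathbb E[\tau_B]>\mathbb E[\tau_R]$ is PP-complete under polynomial-time many-one reductions.*
2. *Computing $\mathbb E[\tau_B]$ is #P-hard under polynomial-time Turing reductions, even when $M=2$ and $\tau_B=O(N^3)$ with probability one.*

**Proof.** We first show membership in PP. By Theorem 1, the number $(M!)^{N-1}\mathbb E[\tau_B]$ counts the pairs $(\omega,t)$ in which $\omega$ assigns a permutation to each non-goal state and $t\ge0$ is less than the resulting SO hitting time. These pairs correspond bijectively to triples $(\omega,u,z)$ that have $z\ne N$ and satisfy the conditions of Lemma 1. By Lemma 2, the entries of $u$ have polynomially many bits. The cards are periodic, so both conditions can be checked in polynomial time. The count is therefore a #P function, and comparing it with $(M!)^{N-1}\mathbb E[\tau_R]$ is in PP.

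For hardness, we use the standard PP-complete problem of deciding whether $\#\varphi\ge K$, given a 3-CNF formula $\varphi$ and an integer $K$ in binary [15]. We may assume that $\varphi$ is as in Section 4 and that $1\le K\le2^{3\theta}$. Put
$$\delta=2^{-\Delta\theta},\qquad\gamma=\tfrac12\left(K-\tfrac12\right)\delta.$$
The number $\gamma\in(0,1)$ has $\Delta\theta+2$ binary digits. Build a chain with one state per digit. Action 1 leads to the alarm if the digit is one and to the goal otherwise. Action 2 leads to the next state, or to the goal from the last state. From the start of this chain, RAS reaches the alarm with probability $\gamma$.

In front of the network of $\varphi$, place $r$ counters in series, with target 2 and scale $k$, and start the agent at the first. Their left exits lead onward, ending at the timer. Their right exits lead to the start of the chain. Choose $r$, $b$, and then $k$ so that each of the following is at most $\delta/20$:

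- $(2/3)^r$;
- $2^{-b}$;
- the probability that some counter has $Y$ different from its target.

By (3), polynomially large values suffice.

RAS enters the chain except with probability $(2/3)^r$, so $|q_R-\gamma|\le\delta/20$. Under SO, if every $Y$ equals its target, the agent reaches the timer. By (5) and (6), it then reaches the alarm exactly when $Z\ge\theta$. Hence $|q_B-\#\varphi\cdot\delta|\le\delta/20$. After applying Lemma 4,
$$\left|\frac{2(\mathbb E[\tau_B]-\mathbb E[\tau_R])}{\Lambda}-\left(\#\varphi-K+\tfrac12\right)\delta\right|\le\frac{6\delta}{20}<\frac\delta2.$$
Thus $\mathbb E[\tau_B]>\mathbb E[\tau_R]$ exactly when $\#\varphi\ge K$.

For the second part, take the network of $\varphi$ alone, with $M=2$ and the same $k$. Then $\#\varphi$ is the integer nearest to $q_B/\delta$. Form one MDP by identifying the alarm with the goal, and another by letting both actions lead from the alarm to the goal. Their values of $\mathbb E[\tau_B]$ differ by exactly $q_B$.

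It remains to bound $\tau_B$ in these two MDPs. During an SO passage through a counter, consider the square of the agent's position plus twice the sum of the positions of the states pointing right. This quantity increases by one at each move and lies in $[0,2\ell^2]$. A passage therefore takes $O(N^2)$ epochs. There are at most $2L+1=O(N)$ rounds, each involving the tree and at most three counters. So the SO hitting time is $O(N^3)$, and Theorem 1 transfers this bound to BW. □

In particular, unless NP = coNP, neither the inferiority of BW nor its absence can always be established by a certificate that is checkable in polynomial time. This limits any characterization of the kind sought in [3].

Typical behavior is much easier to determine. Step-by-step simulation may take exponential time, but Theorem 1 lets us replace it by the following result, which is used nowhere else in this paper.

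**Theorem 5** (Fan and Kim [9])**.** *Given a directed graph in which every vertex has an ordered pair of successors, consider the walk from a given origin that uses the two successors of each vertex alternately, starting with the first. Whether this walk reaches a given destination can be decided in polynomial time.*

**Theorem 6.** *Given a deterministic MDP and $N-1$ independent uniform permutations of $A$, one can compute an integer with exactly the distribution of $\tau_B$, in time polynomial in $N$ and $M$.*

**Proof.** By Theorem 1, it suffices to compute the SO hitting time for the given permutations. This is the sum of the visit counts $v(s)$ of the non-goal states.

Replace each such state $s$ by an entry vertex leading to the root of a complete binary tree with $2^{\lceil\log_2M\rceil}$ leaves. Alternation visits the leaves in a fixed cyclic order. Direct the first $M$ leaves in this order to the entry vertices of the successors of $s$, in the order of its permutation. Direct the other leaves back to the root. Represent the goal by a single vertex that leads only to itself. The visits to entry vertices then reproduce the SO trajectory.

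Let $p=\lceil\log_2(2M^N)\rceil$, so that $v(s)<2^p$ by the proof of Lemma 2. To test whether $v(s)\ge x$, where $1\le x\le2^p$, insert a chain of $p$ vertices after the entry vertex of $s$. Each has the root as one successor and the next vertex of the chain as the other. The chain ends in a new destination. Read a vertex as 0 if its next move is to the root, and as 1 otherwise. The chain is then a binary register, least significant digit first, and each passage adds one to it. If it is initialized to $2^p-x$, the destination is reached exactly when $v(s)\ge x$. Theorem 5 and binary search now give each $v(s)$. □

By Hoeffding's inequality, $O(\varepsilon^{-2})$ samples estimate any given probability $\mathbb P(\tau_B\le t)$ to within $\varepsilon$ with high constant probability, even if $t$ is exponentially large. In contrast, Theorem 3 shows that approximating $\mathbb E[\tau_B]$ within any factor smaller than $c^N$ is NP-hard.

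## 6. Conclusions

Reshuffling has no effect on the distribution of the transition counts that balanced wandering has collected at a given epoch. This reduces the strategy to a single random order per state. The reduction yields both a fast simulation method for deterministic processes and a proof that the average benefit of the strategy is intractable, even to exponential accuracy. Several questions remain.

*What happens with stochastic transitions?* Theorem 1 and the hardness results apply to general MDPs. Membership in PP and the sampler have been proved here only for deterministic ones.

*How large can $c$ be?* Our constant is very close to one, and no attempt was made to optimize it. It does not depend on $M$, so adding actions does not remove the worst-case difficulty.

*Which structured processes allow an efficient comparison?* The reductions rely on one-way transitions and nested cycles. Undirected graphs and graphs of bounded treewidth are natural cases to examine next.

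## Abbreviations

| | |
|---|---|
| MDP | Markov Decision Process |
| RAS | Random Action Selection |
| BW | Balanced Wandering |
| SO | Shuffling Once |
| CNF | Conjunctive Normal Form |

## Appendix A. Proof of Lemma 4

Replace the alarm by the standard combination lock with states $d,d-1,\dots,1$, entered at $d$. Action 1 leads from $i$ to $i-1$, where 0 denotes the goal. Action 2 leads to $d$, and the other actions leave the state unchanged.

Under RAS, crossing the lock requires $d$ consecutive forward moves. This takes $2^{d+1}-2$ moves on average. Each move takes $M/2$ epochs on average, independently of its direction, so the mean crossing time is $\Lambda$.

Under SO, let $v_i$ be the number of moves made from state $i$ during the crossing, and put $v_0=1$. State $i$ uses action 1 exactly $v_{i-1}$ times, and its last action is action 1. Therefore
$$v_i=2v_{i-1}-\mathbf 1\{\text{action 1 precedes action 2 at }i\},$$
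which gives $\mathbb E[v_i]=(2^i+1)/2$. The number of epochs spent at $i$ is $M(v_{i-1}-1)$ plus the position of action 1 in its permutation. Its mean is
$$M\,\frac{2^{i-1}-1}{2}+\frac{M+1}{2}=M2^{i-2}+\frac12.$$
Summing over $i$, the mean crossing time is $(\Lambda+d)/2$.

The randomness in the lock is independent of whether the lock is reached. Hence
$$\mathbb E[\tau_R]=q_R\Lambda+e_R,\qquad\mathbb E[\tau_B]=q_B\,\frac{\Lambda+d}{2}+e_B,$$
where $e_R$ and $e_B$ are the mean times spent outside the lock. Apply Lemma 2, with two actions, to the sequence of moves in the network. A move takes at most $M$ epochs under SO, and $M/2$ on average under RAS. Thus $e_R$ and $e_B$ lie between 0 and $2Mn_02^{n_0}\le M4^{n_0}$.

Both differences in (4) are therefore non-negative and at most
$$\frac{2M4^{n_0}+d}{M(2^d-1)}\le2^{2n_0+2-d}+2^{1-d/2}=2^{-2b-2}+2^{-n_0-b-1}\le2^{-b}.\qquad\square$$
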